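\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Gaming-Proof Sequential Strategic Classification:\\ One Ladder of Selective Classifiers for All Farsighted Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-stage strategic classification, an agent climbs a ladder of classifiers either by improving her true attribute or by gaming, which is cheaper but does not last. Existing designs that encourage improvement are tuned to one agent's costs, patience and skill retention, none of which the designer observes. We show that this knowledge is unnecessary. A ladder with thresholds $\mu_i$ makes every farsighted agent who can be incentivized at all refrain from gaming, at every step, if and only if it abstains on a passing score at level $i$ with probability at least $\mu_i/\mu_{i+1}$. With even spacing, the rule is to promote with probability $1/(i+1)$. We solve the agent's problem on this ladder in closed form. Up to an error proportional to the spacing, it gives every agent simultaneously the highest long-term attribute achievable by any gaming-proof mechanism, including history-dependent mechanisms tailored to her. If a vanishing frequency of gaming is tolerated, a second agent-independent design asymptotically matches a fully informed, unrestricted designer. Exact honesty and near-optimality also extend to logistic classifiers of any fixed accuracy. Deterministic ladders with three or more levels, by contrast, are never gaming-proof.
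\end{abstract}

\section{Introduction}
\label{intro}

People who know how they will be evaluated prepare for the evaluation. A trainee facing a certification test can learn the trade or memorize last year's answers, and the examiner sees the same score either way. Strategic classification \cite{hardt} studies decision rules under such responses. One of its central aims is to elicit \emph{improvement}, which changes the agent's true attribute, rather than \emph{gaming}, which changes only her observable feature \cite{kleinberg,miller}. If both actions move the same feature and gaming costs less, no one-shot classifier can achieve this, and the designer needs another instrument such as a subsidy or an audit \cite{jin,ebrahimi}.

Huang, Alkarmi and Liu \cite{source} proposed using a sequence of classifiers instead. In their model a \emph{selective classifier} at each level promotes the agent, demotes her, or abstains, while her attribute depreciates over time. They give thresholds under which a myopic agent who never games outperforms a myopic agent who never improves. They leave open how a truly optimal agent behaves, and how the design affects groups whose attributes depreciate at different rates. Their companion paper \cite{multilevel} treats a farsighted agent facing deterministic thresholds. It shows that she never improves if the unit cost of gaming is below $\kappa=(1-\beta\gamma)c^+$, where $\beta$ is her discount factor, $\gamma$ her retention factor and $c^+$ her unit cost of improvement. For gaming costs above $\kappa$, it constructs honest ladders under further conditions.

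In both papers the thresholds are computed from the agent's parameters. An institution, however, publishes one set of standards for everyone, and it cannot correct them by watching for gaming, because gaming is invisible to it. We therefore ask whether one sequence of classifiers can keep all agents honest, and how much improvement is lost by not knowing who they are.

We find that such a sequence exists and that it is essentially optimal for each agent. The instrument is the abstention probability. Related work is discussed in \cref{app:related}. Our contributions are the following.
\begin{enumerate}
\item We characterize the \emph{gaming-proof} ladders, on which no farsighted agent with gaming cost above her own $\kappa$ ever games. They are those that abstain on a passing score with probability at least the ratio of consecutive thresholds (\cref{thm:criterion}).
\item We give the agent's optimal policy in closed form (\cref{thm:policy}) and bound what any randomized, history-dependent mechanism can achieve (\cref{thm:limit}). As a consequence, a single \emph{harmonic ladder} is nearly optimal for all agents at once among gaming-proof mechanisms. We also determine the exact optimum for each number of levels (\cref{thm:universal}).
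\item We construct a second agent-independent sequence that asymptotically brings every agent to the highest attribute that any fully informed mechanism could induce, with vanishing frequency of gaming (\cref{thm:slow}).
\item For the logistic classifiers of \cite{source} with any slope $\theta$, we design abstention functions that give exact honesty and come within $3/\theta+o(1)$ of the gaming-proof optimum (\cref{thm:logistic}).
\end{enumerate}

\section{Problem Formulation}
\label{sec:problem}

We use the farsighted agent of \cite{source}, with levels numbered $0,\dots,I$.

\paragraph{Agent} At time $t=0,1,\dots$ the agent has a private attribute $x_t\ge0$. She chooses improvement $a_t^+\geq0$ and gaming $a_t^-\geq0$ at unit costs $c^+>c^->0$. Her post-response attribute, observable feature and next attribute are
\[
y_t=x_t+a_t^+,\qquad z_t=y_t+a_t^-,\qquad x_{t+1}=\gamma y_t,
\]
where $\gamma\in(0,1)$. Level $i$ is worth $R_i$ to her, with $0=R_0<R_1<\dots<R_I$. Her rewards are \emph{linear} if $R_i=ri$, as in \cite{source,multilevel}. She starts at $i_0=0$ and, unless stated otherwise, at $x_0=0$.

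\paragraph{Classifier} A \emph{ladder} consists of thresholds $0=\mu_0<\mu_1<\dots<\mu_I$ and abstention rates $h_0,\dots,h_{I-1}\in[0,1)$. Set $\mu_{I+1}=\infty$. On input $z$, the classifier at level $i$
\begin{equation}\label{eq:ladder}
\begin{cases}
\text{demotes} & \text{if } z<\mu_i,\\
\text{abstains} & \text{if } \mu_i\le z<\mu_{i+1},\\
\text{abstains with probability $h_i$ and otherwise promotes} & \text{if } z\ge\mu_{i+1}.
\end{cases}
\end{equation}
This is a threshold classifier with a randomized selection function \cite{elyaniv}. The case $h\equiv0$ is the deterministic classifier of \cite{multilevel}. Logistic classifiers are treated in \cref{sec:logistic}.

\paragraph{Temporal dynamics} Promotion, abstention and demotion change the level by $+1$, $0$ and $-1$. Our upper bounds apply to a much larger class than ladders. A \emph{mechanism} is any committed rule, possibly randomized and time-varying, that chooses $i_{t+1}\in\{0,\dots,I\}$ with $|i_{t+1}-i_t|\le1$ from the whole history of features and levels.

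\paragraph{Agent policy} The agent knows the mechanism and maximizes, over all history-dependent policies,
\[
U=\E\sum_{t\ge0}\beta^t\big(R_{i_{t+1}}-c^+a_t^+-c^-a_t^-\big),\qquad\beta\in(0,1).
\]
A policy is \emph{honest} if $a_t^-=0$ almost surely for all $t$. Let $\kappa:=(1-\beta\gamma)c^+$, and call the agent \emph{incentivizable} if $c^->\kappa$. Apart from the tie $c^-=\kappa$, these are the only agents whom any mechanism can induce to improve (see \cref{sec:policy}).

\begin{definition}[Gaming-proofness]
A mechanism is \emph{gaming-proof at} $(\beta,\gamma,c^+,R)$ if, for every $c^-\in(\kappa,c^+)$, an optimal policy exists and every optimal policy is honest. It is \emph{gaming-proof} if this holds at every $(\beta,\gamma,c^+,R)$.
\end{definition}

\section{Optimal Agent Policy and State Reduction}
\label{sec:policy}

The agent faces a nonconcave control problem with a continuous state. In this section we remove the attribute from the state. The starting point is that buying a depreciating asset costs the same as renting it at its user cost \cite{jorgenson}, which here is $\kappa$. Proofs are in \cref{app:policy,app:long}.

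\begin{lemma}\label{lem:rent}
On every path, $c^+\sum_t\beta^ta_t^+=\kappa\sum_t\beta^ty_t-c^+x_0$. Hence, for an incentivizable agent,
\begin{equation}\label{eq:rent}
U=c^+x_0+J-(c^--\kappa)\,\E\sum_t\beta^ta_t^-,\qquad\text{where}\quad J:=\E\sum_t\beta^t\big(R_{i_{t+1}}-\kappa z_t\big).
\end{equation}
\end{lemma}

By the first identity, the total cost is $\sum_t\beta^t(c^-z_t+(\kappa-c^-)y_t)-c^+x_0$. An agent with $c^-<\kappa$ therefore produces any feature sequence most cheaply by never improving. This recovers \cite[Proposition 2.1]{multilevel}.

The \emph{rental problem} is to choose features $z_t\ge\gamma^tx_0$ adaptively so as to maximize $J$. A rental policy is \emph{sustainable} if $z_{t+1}\ge\gamma z_t$ almost surely for all $t$. These are exactly the feature processes that an honest agent can produce.

\begin{proposition}\label{prop:reduce}
Fix a mechanism and $x_0\geq 0$. The following are equivalent:
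\begin{enumerate}[(a)]
\item the mechanism is gaming-proof at $(\beta,\gamma,c^+,R)$;
\item for every $c^-\in(\kappa,c^+)$, some honest policy is optimal;
\item the rental problem has a sustainable optimal policy.
\end{enumerate}
When they hold, the agent's optimal policies are the honest implementations of the sustainable rental optima. In particular, they do not depend on $c^-\in(\kappa,c^+)$.
\end{proposition}

Gaming is thus attractive only to an agent who would like to show a high feature now and a lower one later. The designer has to rule this out for all agents at once.

\paragraph{Reduction to a finite-state problem.} On a ladder with $x_0=0$, the state of the rental problem is the level alone. Every feature other than $0$, $\mu_i$ and $\mu_{i+1}$ is strictly dominated at level $i$. Let $V_i$ be the rental value at level $i$, and put $W_i=R_i+\beta V_i$ and $D_i=W_i-W_{i-1}$. Bellman's equation is
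\begin{equation}\label{eq:bellman}
V_i=W_i+\max\Big\{\underbrace{-D_i}_{\text{drop: }z=0},\quad\underbrace{-\kappa\mu_i}_{\text{hold: }z=\mu_i},\quad\underbrace{(1-h_i)D_{i+1}-\kappa\mu_{i+1}}_{\text{climb: }z=\mu_{i+1}}\Big\},
\end{equation}
where dropping is unavailable at level $0$ and climbing is unavailable at level $I$.

\section{Incentivizing Improvement in the Long Term for All Agents}
\label{sec:long}

We first determine which ladders are gaming-proof, and then how far they take each agent. Achievement is measured by the long-term attribute
\[
\hat y:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E y_t .
\]

\subsection{A sequence of classifiers: calibrated abstention}

\begin{theorem}\label{thm:criterion}
A ladder is gaming-proof if and only if
\[
h_i\ \ge\ \frac{\mu_i}{\mu_{i+1}}\qquad\text{for all } i<I.
\]
In that case, an incentivizable agent who acts optimally is never demoted.
\end{theorem}

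\cref{thm:criterion} involves no parameter of the agent and permits any thresholds. To see where the ratio comes from, note that an attempt at promotion requires $\mu_{i+1}-\mu_i$ more units of feature than holding, and that $1/(1-h_i)$ attempts are needed on average. The criterion says that the expected total is at least $\mu_{i+1}$. This is also the amount saved by dropping from level $i+1$. So an agent who finds a level worth winning also finds it worth keeping, and a feature that is kept forever is cheaper to acquire than to fake.

The necessity part uses agents with nonlinear rewards. Random abstention is needed even when rewards are linear and $\beta,\gamma,r$ are known.

\begin{proposition}\label{prop:det}
Let $h\equiv0$ and fix $\beta$, $\gamma$ and linear rewards. If $I\ge2$, there is an incentivizable agent for whom no honest policy is optimal. Moreover, for any $I$, wherever the ladder is gaming-proof, optimal policies have $\hat y\le r/\kappa$.
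\end{proposition}

\begin{definition}[Calibrated abstention]
A ladder is \emph{calibrated} if $h_i=\mu_i/\mu_{i+1}$ for all $i<I$. The \emph{harmonic ladder} with spacing $\Delta$ is the calibrated ladder with $\mu_i=i\Delta$. It promotes a passing agent at level $i$ with probability $1/(i+1)$.
\end{definition}

\subsection{Analysis of long-term level and attribute}

From here on, agents are incentivizable and have linear rewards.

\begin{theorem}\label{thm:policy}
Consider a calibrated ladder on which $\mu_{i+1}-\beta\mu_i$ is nondecreasing in $i$. Let
\[
N:=\min\{i\le I:\ \kappa(\mu_{i+1}-\beta\mu_i)\ge r\},
\]
and let $x_0\in[0,\mu_N]$. Then the policy
\[
a_t^+=\max\{\mu_{\min(i_t+1,N)}-x_t,\,0\},\qquad a_t^-=0
\]
is optimal. Every optimal policy is honest, is never demoted, reaches level $N$ in expected time $\sum_{i<N}(1-h_i)^{-1}$, and has $y_t\ge\mu_N$ from then on.
\end{theorem}

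Each agent thus selects her own final level. We compare it with two benchmarks. Let $\rho:=r/(1-\beta)$ be the present value of one level, and let $\omega_j:=1-\gamma^{j+1}$. The first benchmark is
\[
H:=\frac{\rho}{\kappa}=\frac{r}{(1-\beta)(1-\beta\gamma)c^+}.
\]
The second is the unique positive root $M$ of
\begin{equation}\label{eq:F}
F(m):=\sum_{j\ge0}\beta^jf(\omega_jm),\qquad f(d):=\min\{\rho,c^-d\}-\kappa d .
\end{equation}
They satisfy $H<M\le\frac{1-\beta\gamma}{1-\gamma}H$ (\cref{lem:F}).

\begin{theorem}\label{thm:limit}
Under any mechanism with top level $I$, every optimal policy has $\hat y\le(1-\beta^I)M$. If the mechanism is gaming-proof at the agent's $(\beta,\gamma,c^+,r)$, then $\hat y\le(1-\beta^I)H$.
\end{theorem}

In the first bound the designer may know everything about the agent and tolerate any amount of gaming. In the second, the designer may know everything except $c^-$ and must exclude gaming. Combining the last two theorems gives our main optimality result.

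\begin{theorem}\label{thm:universal}
\begin{enumerate}[(a)]
\item The harmonic ladder is gaming-proof. For every agent and every optimal policy, almost surely
\[
y_t\ge\min\Big\{I\Delta,\ \Big(1-\frac{\kappa\Delta}{r}\Big)H\Big\}\qquad\text{for all large }t.
\]
No mechanism that is gaming-proof at her parameters achieves $\hat y\geq H$.
\item For every $I\geq1$, the supremum of $\hat y$ over mechanisms with top level $I$ that are gaming-proof at $(\beta,\gamma,c^+,r)$ equals $(1-\beta^I)H$. Every smaller target $m>0$ is reached by the calibrated ladder with $\mu_i=m(1-\beta^i)/(1-\beta^I)$.
\end{enumerate}
\end{theorem}

Part (a) says that a tall, finely spaced harmonic ladder is nearly the best gaming-proof mechanism for every agent simultaneously. Its guarantee also holds for $I=\infty$, so the designer needs no bound on the agents' abilities. By \cref{prop:det}, deterministic ladders give at most $(1-\beta)H$, even when tailored to the agent. Part (b) shows that about $\log(1-m/H)/\log\beta$ levels are necessary and sufficient for a target $m<H$. This is the gaming-proof counterpart of the shortest-sequence problem posed in \cite{multilevel}.

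\subsection{Matching a fully informed designer}

The gap between $H$ and $M$ arises because an agent who never games cannot reveal her gaming cost (\cref{prop:reduce}). An arbitrarily small frequency of gaming is enough to close it.

For $\eps\in(0,\frac12)$, the \emph{slow sequence} has $I=\lceil\eps^{-2}\rceil$ and $\mu_i=i\eps$. At level $i$ it demotes if $z<\mu_i$. If $z\geq\mu_i$, it promotes with probability $p_i$ and otherwise abstains, where $p_i=\eps^{i+1}$ for $i<I$ and $p_I=0$. Unlike in \eqref{eq:ladder}, an agent who meets her current threshold cannot decline promotion.

\begin{theorem}\label{thm:slow}
For every agent and every $m\in(0,M)$ there are $C,\eps_0>0$ such that the following holds on the slow sequence for all $\eps<\eps_0$. An optimal policy exists, and every optimal policy satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Prob\big(a_t^->0\ \text{ or }\ y_t<m\big)\le C\eps .
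\]
Consequently, as $\eps\to0$, her frequency of gaming tends to $0$ and $\hat y\to M$.
\end{theorem}

Together with \cref{thm:limit}, this identifies $M$ as the exact supremum of the long-term attribute over all mechanisms. Neither knowledge of the agent nor memory beyond the current level raises that supremum.

\subsection{Logistic classifiers of fixed accuracy}
\label{sec:logistic}

In \cite{source}, a classifier that does not abstain promotes with probability $\eta_i(z)=1/(1+e^{-\theta(z-\zeta_i)})$ and demotes otherwise. Moves out of $\{0,\dots,I\}$ are blocked. An honest agent can now be demoted by chance. We take the slope $\theta>0$ as given and design the centers $\zeta_i$ and the abstention functions.

For $\eps\in(0,\frac12)$, put $\Delta=\eps^2/\theta$, $I=\lceil\eps^{-3}\rceil$, $p=(1+\eps)/2$, and
\[
\mu_i=i\Delta,\qquad\phi_i=\mu_i+3/\theta,\qquad u_0=\eps\phi_1,\qquad u_i=\mu_i+\eps\phi_i+p\Delta\quad(i\ge1).
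\]
Choose $\zeta_i$ so that $\eta_i(u_i)=p$. The classifier at level $i$ never abstains on $z<\mu_i$ and always abstains on $[\mu_i,u_i)$. On $z\ge u_i$ it issues a decision with probability $\eps/(2\eta_i(z)-1)$ if $i\ge1$, and with probability $\eps/\eta_0(z)$ if $i=0$. Below the top level, any $z\geq u_i$ therefore gains $\eps$ levels in expectation.

\begin{theorem}\label{thm:logistic}
For every $\theta>0$ and every $(\beta,\gamma,c^+,r)$ there is $\eps_0>0$ such that, for all $\eps<\eps_0$, this sequence of classifiers is gaming-proof at $(\beta,\gamma,c^+,r)$. Under every optimal policy, almost surely
\[
y_t\ \ge\ H-\frac1\theta\Big(3+\eps+\frac{\eps^2}{1-\beta}\Big)\qquad\text{for all large }t.
\]
\end{theorem}

\subsection{Implications for fairness}

Since the same design is asymptotically optimal for each agent, there is no trade-off between the long-term attributes of different groups, and group-specific standards cannot improve on it. Consider two groups that differ only in retention, $\gamma_1<\gamma_2$. On the harmonic ladder, as $\Delta\to0$ and $I\Delta\to\infty$, the ratio of their attributes tends to $(1-\beta\gamma_2)/(1-\beta\gamma_1)$. By \cref{thm:limit}, a gaming-proof mechanism can narrow this gap only by holding the second group back. Also, every promotion on the harmonic ladder goes to a truly qualified agent in either group, because $z_t=y_t$.

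\section{Numerical Illustration}

\cref{tab} evaluates our formulas at the costs and reward used in \cite{source}. The harmonic ladder with $\Delta=0.2$ gives all three groups more than $90\%$ of $H$. This is over nine times the bound for gaming-proof deterministic ladders. Coarser spacing gives up some attribute in exchange for a faster climb, whose expected length is $N(N+1)/2$.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$\gamma$ & Deterministic bound $r/\kappa$ & Harmonic, $\Delta=1$ & Harmonic, $\Delta=0.2$ & $H$ & $M$\\
\midrule
0.5 & 2.3 & 13 & 20.8 & 22.7 & 24.8\\
0.7 & 3.4 & 24 & 31.8 & 33.8 & 41.4\\
0.9 & 6.6 & 56 & 63.8 & 65.8 & 124.1\\
\bottomrule
\end{tabular}
\caption{Long-term attributes for $c^+=0.8$, $c^-=0.75$, $r=1$, $\beta=0.9$ and large $I$.}
\label{tab}
\end{table}

\section{Conclusion and Limitation}

We showed that one sequence of selective classifiers can keep every incentivizable farsighted agent honest and bring each close to her own gaming-proof optimum. With a vanishing frequency of gaming, the full-information optimum is also approachable without knowledge of the agents.

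The analysis has several limitations. It assumes linear costs and an exactly observed scalar feature. Agents start from zero, or in \cref{thm:policy} from at most $\mu_N$, and an agent who starts higher may game while her attribute decays. Our objective is the long-term attribute at a fixed reward per level, so it charges neither for total rewards nor for time. The slow sequence in particular is far too slow to be practical. In \cref{thm:slow,thm:logistic} the designs do not depend on the agent, but $\eps_0$ does. Finally, we design the abstention function and do not solve the agent's problem for the particular one fixed in \cite{source}.

\appendix
\crefalias{section}{appendix}

\section{Related Works}\label{app:related}

\paragraph{Improvement incentivization.} Kleinberg and Raghavan \cite{kleinberg} characterize the effort profiles that a one-shot rule can induce in a known agent, and \cite{alon} asks for one rule that serves several agents. The authors of \cite{miller} show that incentivizing improvement in general requires causal knowledge. Our designs use only the causal assumption built into the model of \cite{source}, that improvement persists and gaming does not. Subsidies \cite{jin} and audits \cite{ebrahimi} are instruments beyond the classifier, and we use neither.

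\paragraph{Long-term strategic classification.} That accumulated effort enlarges the set of implementable behaviors was shown for regression in \cite{harris}. The closest works are \cite{source,multilevel}, from which we take the model and the effective cost $\kappa$. The paper \cite{multilevel} solves the two-level problem and also allows a ``leg-up'' effect, by which higher levels raise the attribute for free. We follow \cite{source} in omitting it. Without that effect, \cite{multilevel} bounds the honestly achievable attribute on deterministic ladders by $r/((1-\beta)(1-\gamma)^2c^+)$. Our $M$ is at most $1-\gamma$ times this bound, applies to all mechanisms, and is tight. Dynamic testing of a manipulating agent whose quality is fixed is studied in \cite{cetemen}.

\paragraph{Selective classification.} Randomized selection functions appear in \cite{elyaniv}. In one-shot models without improvement, randomization \cite{braverman} and abstention \cite{alkarmi} are known to reduce the harm from manipulation. In our setting abstention sets the price of a promotion.

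\paragraph{Ideas from other areas.} Self-selection along a hierarchy of performance standards goes back at least to MacLeod and Malcomson \cite{macleod}, in a model without a choice between lasting and temporary effort. The rental viewpoint comes from the theory of investment \cite{jorgenson,arrow}. The telescoping step in the proof of \cref{thm:policy} is potential-based reward shaping \cite{ng}. The slow sequence uses the idea that a slowly reacting principal blunts the foresight of a discounting agent \cite{amin,haghtalab}.

\section{Supplementaries of Section~\ref{sec:policy}}\label{app:policy}

\subsection{Proof of Lemma~\ref{lem:rent}}
\begin{proof}
We have $y_t=\gamma^tx_0+\sum_{s\le t}\gamma^{t-s}a_s^+$. All terms are nonnegative, so exchanging sums gives $(1-\beta\gamma)\sum_t\beta^ty_t=x_0+\sum_s\beta^sa_s^+$. Multiplying by $c^+$ gives the first claim. Substituting $y_t=z_t-a_t^-$ gives \eqref{eq:rent}.
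\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduce}}
\begin{proof}
Let $J^*$ be the value of the rental problem. The features of any agent policy form a rental policy. By \eqref{eq:rent}, $U\le c^+x_0+J^*$, with equality exactly when the policy is honest and its features are rental-optimal. Under (c), equality is attained by taking $y_t=z_t$. This proves (a) and the final statement. Clearly (a) implies (b).

Assume (b). The utility of an honest policy does not depend on $c^-$. So an honest policy that is optimal for one $c^-$ is best among honest policies, and by (b) it is optimal for every $c^-\in(\kappa,c^+)$. Let $J$ be its rental payoff. Any rental policy $(z_t')$ with finite payoff $J'$ can be implemented by gaming alone, so \eqref{eq:rent} gives
\[
J\ge J'-(c^--\kappa)\,\E\sum_t\beta^tz_t' .
\]
Letting $c^-\downarrow\kappa$ yields $J\ge J'$, which proves (c).
\end{proof}

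\section{Supplementaries of Section~\ref{sec:long}}\label{app:long}

We write $(v)_+=\max\{v,0\}$. We use the standard theory of discounted control with compact state and action sets and continuous data \cite{hl}: the value solves Bellman's equation, a stationary deterministic optimal policy exists, and a policy is optimal exactly when it almost surely uses only actions that attain the optimum in that equation. We call such actions optimal.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:F}
The function $F$ has a unique positive root $M$, is positive on $(0,M)$, and is negative on $(M,\infty)$. Moreover $H<M\le\rho/((1-\gamma)c^+)=\frac{1-\beta\gamma}{1-\gamma}H$, and $M\to H$ as $c^-\downarrow\kappa$.
\end{lemma}
\begin{proof}
Summing two geometric series gives
\begin{equation}\label{eq:omega}
\kappa\sum_j\beta^j\omega_j=\frac{(1-\gamma)c^+}{1-\beta}.
\end{equation}
Hence $F(m)\le(\rho-(1-\gamma)c^+m)/(1-\beta)$. Also $F$ is concave with $F(0)=0$, and $F(H)>0$ because $f>0$ on $(0,H)$. This gives all claims but the last. For fixed $m>H$, as $c^-\downarrow\kappa$ we have $F(m)\to\sum_j\beta^j\min\{\rho-\kappa\omega_jm,0\}$. This limit is negative since $\omega_j\to1$, so eventually $M<m$.
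\end{proof}

\begin{lemma}\label{lem:shortfall}
Let $0<m'<M$. There is $\nu>0$ such that, for every $\mu\in[0,m']$ and every sequence with $d_{-1}=0$ and $0\le d_t\le(1-\gamma)\mu+\gamma d_{t-1}$,
\[
\sum_{t\geq0}\beta^tf(d_t)\ge\nu\sum_{t\geq0}\beta^td_t .
\]
\end{lemma}
\begin{proof}
Since $F(m')>0$, we can choose $\nu>0$ so that $f_\nu(d):=f(d)-\nu d$ satisfies $\sum_j\beta^jf_\nu(\omega_jm')\ge0$. The function $f_\nu$ is concave and vanishes at $0$. This has two consequences for $\mu\le m'$. First, $\sum_j\beta^jf_\nu(\omega_j\mu)\ge0$. Second, once a term of this series is negative, so are all later terms. Hence all its partial sums are nonnegative.

Write $d_t=\alpha_t((1-\gamma)\mu+\gamma d_{t-1})$ with $\alpha_t\in[0,1]$. Let $\xi_t$ be independent Bernoulli$(\alpha_t)$ variables, and define $\tilde d_{-1}=0$ and $\tilde d_t=\xi_t((1-\gamma)\mu+\gamma\tilde d_{t-1})$. By induction, $\E\tilde d_t=d_t$. Along each maximal run of ones in $\xi$, the sequence $\tilde d$ takes the values $\omega_0\mu,\omega_1\mu,\dots$, and elsewhere it is zero. Each run thus contributes a positive multiple of a partial or full sum of the series above, so $\sum_t\beta^tf_\nu(\tilde d_t)\ge0$ on every path. Jensen's inequality gives $\sum_t\beta^tf_\nu(d_t)\ge0$.
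\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}
\begin{proof}
\emph{Sufficiency.} Fix any $(\beta,\gamma,c^+,R)$. The criterion is equivalent to $\mu_{i+1}-\mu_i\ge(1-h_i)\mu_{i+1}$. If climbing is strictly better than holding at level $i$ in \eqref{eq:bellman}, then
\[
(1-h_i)D_{i+1}>\kappa(\mu_{i+1}-\mu_i)\ge(1-h_i)\kappa\mu_{i+1}.
\]
Thus $D_{i+1}>\kappa\mu_{i+1}$, and dropping is not optimal at level $i+1$.

At level $0$ dropping is unavailable. At any level where dropping is unavailable or suboptimal, either holding is optimal or climbing is the unique optimal action. In the latter case dropping is suboptimal at the next level. Since climbing is unavailable at $I$, induction gives a level $N$ at which holding is optimal and below which climbing is optimal. The policy that climbs to $N$ and then holds is rental-optimal. Its features are nondecreasing, so it is sustainable, and \cref{prop:reduce} applies.

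Every optimal policy of the agent is then a sustainable rental optimum. Reaching a positive level requires a positive feature, after which all features are positive. So she never drops and is never demoted.

\emph{Necessity.} Suppose $h_i<\mu_i/\mu_{i+1}$. Choose positive reward increments $r_j=R_j-R_{j-1}$ with
\[
r_j>\frac{\mu_j}{1-h_{j-1}}\quad(1\le j\le i),\qquad\frac{\mu_{i+1}-\mu_i}{1-h_i}<r_{i+1}<\mu_{i+1},\qquad r_j<\mu_j-\mu_{j-1}\quad(j>i+1).
\]
The middle interval is nonempty by assumption. Fix $\gamma$ and take $c^+=1/(1-\beta\gamma)$, so that $\kappa=1$. Since $0\le V_j\le R_I/(1-\beta)$, we have $D_j\to r_j$ as $\beta\to0$. For small $\beta>0$ the displayed inequalities therefore hold with $D_j$ in place of $r_j$. By \eqref{eq:bellman}, climbing is uniquely optimal at levels $0,\dots,i$, and dropping is uniquely optimal at level $i+1$. Every rental optimum eventually plays $\mu_{i+1}$ followed by $0$, so none is sustainable. By \cref{prop:reduce}, some incentivizable agent has no honest optimal policy.
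\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}
\begin{proof}
Suppose there is a sustainable rental optimum. It never drops, so it eventually holds forever at some level $N$. Holding is optimal there, so $V_N=(rN-\kappa\mu_N)/(1-\beta)$. If $N\ge1$, dropping once and climbing straight back changes this payoff by $\kappa\mu_N-r$. Hence $\mu_N\le r/\kappa$, which proves the second claim.

For the first claim, choose $c^+$ so that $r/\mu_2<\kappa<r/\max\{\mu_1,\mu_2-\mu_1\}$. Then $N\le1$. But climbing once more and holding forever gains $(r-\kappa(\mu_{N+1}-\mu_N))/(1-\beta)>0$, a contradiction. So there is no sustainable rental optimum, and \cref{prop:reduce}(b) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}
\begin{proof}
Let $\Phi_i=\sum_{j\le i}\mu_j$. Let the \emph{slack} $s_t\ge0$ be the excess of $z_t$ over the largest element of $\{0,\mu_{i_t},\mu_{i_t+1}\}$ that does not exceed $z_t$. In the three cases of \eqref{eq:ladder}, the expected change in $\Phi$ is $-\mu_i$, $0$, and $(1-h_i)\mu_{i+1}=\mu_{i+1}-\mu_i$. In each case
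\begin{equation}\label{eq:slack}
z_t=s_t+\mu_{i_t}+\E[\Phi_{i_{t+1}}-\Phi_{i_t}\mid i_t,z_t].
\end{equation}
Substitute this into $J$ and shift the time index, using $\mu_{i_0}=\Phi_{i_0}=0$. Every rental policy then satisfies
\begin{equation}\label{eq:shaped}
J=\E\sum_t\beta^t\big(g(i_{t+1})-\kappa s_t\big),\qquad g(i):=ri-\kappa\beta\mu_i-\kappa(1-\beta)\Phi_i .
\end{equation}
We have $g(i+1)-g(i)=r-\kappa(\mu_{i+1}-\beta\mu_i)$. So $g$ is strictly increasing on $\{0,\dots,N\}$ and nonincreasing afterwards.

The stated policy has features $z_t^*=\max\{\gamma^tx_0,\mu_{\min(i_t^*+1,N)}\}$, where $i_t^*$ is its level. It climbs to $N$ and, since $x_0\le\mu_N$, stays there. Its slack is $s_t^*=(\gamma^tx_0-\mu_{i_t^*+1})_+$ if $i_t^*<N$, and $s_t^*=0$ otherwise.

Couple it with an arbitrary rental policy by using the same uniform random variable for the abstention decision at time $t$. When both are at the same level below $N$, the stated policy is promoted whenever the other is. By induction, $i_t^*\ge\min\{i_t,N\}$, and hence $g(i_t)\le g(i_t^*)$. If $i_t^*<N$, then $i_t\le i_t^*$, so
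\[
s_t\ge(\gamma^tx_0-\mu_{i_t+1})_+\ge s_t^*.
\]
If $i_t^*=N$, then $s_t\geq0=s_t^*$. By \eqref{eq:shaped}, the stated policy is rental-optimal. It is sustainable, so by \cref{prop:reduce} it is optimal for the agent, and every optimal policy is an honest rental optimum.

Any optimal policy must therefore have $g(i_t)=g(i_t^*)$ and $s_t=s_t^*$ almost surely. Thus $i_t=i_t^*$ until level $N$ is reached, which takes expected time $\sum_{i<N}(1-h_i)^{-1}$. From then on $i_t\ge N$ and $z_t\in\{0,\mu_{i_t},\mu_{i_t+1}\}$. Sustainability excludes $z_t=0$ at a positive level, so $y_t=z_t\ge\mu_{i_t}\ge\mu_N$ and there is no demotion.

The same argument covers the harmonic ladder with $I=\infty$. There $N$ is finite, and the reward and potential series converge because $i_t\le t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
Fix an optimal policy. Its expected cost is finite, since doing nothing yields $U\geq0$. For $t,k\ge0$, consider the following deviation. The agent follows the policy before time $t$. At times $t,\dots,t+k-1$ she produces the features that the policy would have produced, using gaming alone. From time $t+k$ on she exerts no effort.

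Let $x,y,a,i$ refer to the original policy. The mechanism sees the same features before time $t+k$, so we can couple the two processes to have the same levels up to and including $i_{t+k}$. The deviation saves all improvement costs from time $t$ on. At time $t+j$ with $j<k$, it needs $y_{t+j}-\gamma^jx_t$ additional units of gaming. At time $t+k+j+1$, its level is at least $i_{t+k}-\min\{I,j+1\}$. Since the deviation is not profitable,
\begin{equation}\label{eq:dev}
c^+\sum_{j\ge0}\beta^j\E a^+_{t+j}\le c^-\sum_{j<k}\beta^j\E[y_{t+j}-\gamma^jx_t]+r\sum_{j\ge0}\beta^{k+j}\Big(\E[i_{t+k+j+1}-i_{t+k}]+\min\{I,j+1\}\Big).
\end{equation}
Taking $k=0$ shows that $\E a_t^+$ is bounded in $t$, and hence so is $\E y_t$.

Average \eqref{eq:dev} over $t<T$, and let $T\to\infty$ along a sequence that attains $\hat y$. Shifting a bounded sequence does not change its limiting average. So the averages of $\E y_{t+j}$, $\E x_t$ and $\E a_{t+j}^+$ tend to $\hat y$, $\gamma\hat y$ and $(1-\gamma)\hat y$, and the averages of the level differences tend to $0$. Dominated convergence applies to the sums over $j$. Put $\lambda=1-\beta^I$, so that $r\sum_j\beta^j\min\{I,j+1\}=\lambda\rho/(1-\beta)$. Using \eqref{eq:omega}, we obtain
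\[
\kappa\sum_{j\ge0}\beta^j\omega_j\hat y\le\sum_{j<k}\beta^jc^-\omega_j\hat y+\sum_{j\ge k}\beta^j\lambda\rho\qquad\text{for every }k.
\]
Since $\omega_j$ is increasing, the infimum of the right side over $k$ is $\sum_j\beta^j\min\{c^-\omega_j\hat y,\lambda\rho\}$. Thus $F(\hat y/\lambda)\ge0$, and $\hat y\le\lambda M$ by \cref{lem:F}.

If the mechanism is gaming-proof at $(\beta,\gamma,c^+,r)$, then by \cref{prop:reduce} the same policy is optimal for every $c^-\in(\kappa,c^+)$. Letting $c^-\downarrow\kappa$ and applying \cref{lem:F} gives $\hat y\le\lambda H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}
\begin{proof}
Both ladders are gaming-proof by \cref{thm:criterion}, and the upper bounds follow from \cref{thm:limit}. For the lower bounds we apply \cref{thm:policy}.

On the harmonic ladder, $\mu_{i+1}-\beta\mu_i=\Delta+(1-\beta)\mu_i$ for $i<I$, which is increasing. So either $N=I$, or $\mu_N\ge(r/\kappa-\Delta)/(1-\beta)=(1-\kappa\Delta/r)H$. On the ladder in (b), $\mu_{i+1}-\beta\mu_i=m(1-\beta)/(1-\beta^I)<r/\kappa$ for all $i<I$. So $N=I$ and $\mu_N=m$.
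\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}
\begin{proof}
Fix $m'\in(m,M)$ and let $n=\lceil m/\eps\rceil$. For small $\eps$ we have $m\le\mu_n\le m'$ and $n<I$. All implicit constants below depend only on the agent and $m'$.

\emph{A relaxed problem.} At state $(i,x)$, let the agent choose $y\ge x$ and a failure indicator $b\in\{0,1\}$, with $b=0$ at level $0$. If $b=1$ she is demoted. If $b=0$ she games by $(\mu_i-y)_+$ and is promoted with probability $p_i$. This differs from the true problem only in omitting wasteful gaming and in allowing her to fail when $y\ge\mu_i$. Since $\sum_t\beta^tri_{t+1}=\rho\sum_t\beta^t(i_{t+1}-i_t)$, she minimizes
\[
\E\sum_t\beta^t\big(\ell_t-\rho\mathbf 1\{\text{promotion at }t\}\big),\qquad\ell_t:=c^+(y_t-x_t)+(1-b_t)c^-(\mu_{i_t}-y_t)_++\rho b_t .
\]
By \cref{lem:rent}, truncating $y_t$ at $\mu_I$ strictly improves any policy that exceeds $\mu_I$ with positive probability. So we may take $x,y\in[0,\mu_I]$, and the standard theory applies. The minimal loss $L(i,x)$ satisfies $|L|\le\rho/(1-\beta)$.

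A \emph{plan} from $(i,x)$ is a deterministic sequence of feasible actions along the path on which no promotion occurs. Its cost is $\Lambda=\sum_t\beta^t\ell_t$. Promotion probabilities are at most $\eps$ and $L$ is bounded, so ignoring promotion changes each action's value in Bellman's equation by $O(\eps)$. Iterating gives
\begin{equation}\label{eq:plan}
L(i,x)\le\Lambda+O(\eps)\ \text{ for every plan},\qquad\Lambda\le L(i,x)+O(\eps)\ \text{ for every plan of optimal actions}.
\end{equation}

\emph{Step 1: for small $\eps$, an optimal action with $b=1$ has $\mu_i-y>\rho/(2c^-)$.} Take a plan of optimal actions from $(i-1,x)$ and run it one level higher. Each $\ell_t$ rises by at most $c^-\eps$, so \eqref{eq:plan} gives $L(i,x)\le L(i-1,x)+O(\eps)$ for all $x$. Switching from $b=1$ to $b=0$ with the same $y$ therefore changes the loss by at most $c^-(\mu_i-y)_+-\rho+O(\eps)$. This is negative if $\mu_i-y\le\rho/(2c^-)$, which proves the claim.

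In particular, the extra option of failing with $y\geq\mu_i$ is never used. So the true problem has optimal policies, and each of them is optimal in the relaxed problem and has $a_t^-=(1-b_t)(\mu_{i_t}-y_t)_+$.

\emph{Step 2: gaming occurs only when a failure is likely to follow soon.} Suppose an optimal policy from $(i,x)$ games at time $0$, and let $\tau\in\{1,2,\dots,\infty\}$ be the time of its first failure. We claim that
\begin{equation}\label{eq:soon}
c^+\,\E(\beta\gamma)^\tau\ge c^--\kappa .
\end{equation}
Replace $y_t$ by $\max\{y_t,\gamma^t\mu_i\}$ and keep every $b_t$. This is feasible and leaves the levels unchanged. The increase $e_t$ in the attribute satisfies $e_0>0$ and $0\le e_t\le\gamma^te_0$. By \cref{lem:rent}, improvement costs rise by $\kappa\sum_t\beta^te_t$. Gaming costs never rise. For $t<\tau$ they fall by $c^-e_t$, because $b_t=0$ and $\mu_{i_t}\ge\mu_i$. Optimality now gives
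\[
0\le\E\Big[(\kappa-c^-)\sum_{t<\tau}\beta^te_t+\kappa\sum_{t\ge\tau}\beta^te_t\Big]\le e_0\big(\kappa-c^-+c^+\E(\beta\gamma)^\tau\big),
\]
which is \eqref{eq:soon}.

\emph{Step 3: below $m'$, a qualified agent stays qualified.} Call an action at level $i$ \emph{good} if $b=0$ and $y\ge\mu_i$. We claim that, for small $\eps$, every optimal action is good at any state with $\mu:=\mu_i\le m'$ and $x\ge\gamma(\mu-\eps)$.

Continue the given action with a stationary deterministic optimal policy. Let $(y_t,b_t)$ be the resulting plan, and put $d_t=(\mu-y_t)_+$. The threshold at time $t$ is at least $\mu-t\eps$, so
\[
\ell_t\ge c^+(y_t-x_t)+\min\{\rho,c^-d_t\}-c^-t\eps .
\]
Using \cref{lem:rent} and $y_t=\max\{y_t,\mu\}-d_t$, we get
\[
\Lambda\ge-c^+x+\sum_t\beta^t\big(\kappa\max\{y_t,\mu\}+f(d_t)\big)-O(\eps).
\]
The plan with attributes $\max\{\gamma^tx,\mu\}$ and no failures costs $-c^+x+\kappa\sum_t\beta^t\max\{\gamma^tx,\mu\}$. Since $y_t\ge\gamma^tx$, comparing the two plans through \eqref{eq:plan} gives $\sum_t\beta^tf(d_t)\le O(\eps)$.

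Let $d_t'=(\mu-\max\{y_t,\gamma^{t+1}\mu\})_+$. This sequence satisfies the hypothesis of \cref{lem:shortfall}, because $y_t\geq\gamma y_{t-1}$. Also $|d_t-d_t'|\le\eps$, because $y_t\ge\gamma^{t+1}(\mu-\eps)$. As $f$ is Lipschitz, the lemma yields $\sum_t\beta^td_t=O(\eps)$.

Let $k\le\infty$ be the time of the first failure in the plan. If $k$ is finite, the level at time $k$ is still $i$, so $d_k>\rho/(2c^-)$ by Step 1. In either case $\beta^k=O(\eps)$, and in particular $b_0=0$. The actual process follows the plan until the first promotion, so
\[
\E(\beta\gamma)^\tau\le\beta^k+\eps\sum_t\beta^t=O(\eps).
\]
For small $\eps$ this violates \eqref{eq:soon}, so the action involves no gaming and is good.

\emph{Step 4: counting.} Fix an optimal policy from $(0,0)$. Failures never outnumber promotions, so $\sum_{t<T}\E b_t\le\eps T$ for every $T$. Applying \eqref{eq:soon} conditionally at time $t$ gives
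\[
(c^--\kappa)\,\Prob(a_t^->0)\le c^+\sum_{j\ge1}(\beta\gamma)^j\,\E b_{t+j}.
\]
A period that is not good has either a failure or gaming. Such periods therefore have limiting expected frequency $O(\eps)$.

By Step 3, after a good period at a level $i\le n$, all periods are good until the agent is promoted out of level $n$. Fix $i<n$. Between any two promotions out of level $i$ in good periods there is a failure, and hence a promotion out of level $n$. If $K_i(T)$ is the expected number of good periods at level $i$ before time $T$, taking expectations gives
\[
p_iK_i(T)\le1+p_nT .
\]
So good periods below level $n$ have limiting expected frequency at most $\sum_{i<n}\eps^{n-i}\le2\eps$. Every remaining period is good and at a level at least $n$, so it has $a_t^-=0$ and $y_t\ge m$.

This proves the displayed bound of the theorem, and thus $\hat y\ge(1-C\eps)m$. Since $m<M$ is arbitrary and $\hat y\le M$ by \cref{thm:limit}, we conclude that $\hat y\to M$.
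\end{proof}

\subsection{Proof of Theorem~\ref{thm:logistic}}
\begin{proof}
Let $q=1-p$, so that $p-q=\eps$. Write $p_i^+(z)$ and $p_i^-(z)$ for the probabilities of moving up and down. Redefine $\Phi_i=\sum_{j=1}^i\phi_j$, and define the slack through \eqref{eq:slack}:
\[
s(i,z)=z-\mu_i-\big(p_i^+(z)-p_i^-(z)\big)\phi_i-p_i^+(z)\Delta .
\]
Then \eqref{eq:shaped} holds, with increments
\[
G_i:=g(i)-g(i-1)=(1-\beta)\kappa(H-\phi_i)-\beta\kappa\Delta,\qquad G_i-G_{i+1}=(1-\beta)\kappa\Delta .
\]

\emph{Step 1: the slack is nonnegative.} On $[\mu_i,u_i)$ we have $s=z-\mu_i$, and for $z\ge u_0$ we have $s(0,z)=z-u_0$. Now let $1\le i<I$. For $z\ge u_i$, we have $p_i^+(z)=\eps+p_i^-(z)$, and $p_i^-(z)$ decreases from $p_i^-(u_i)=q$. Hence
\begin{equation}\label{eq:above}
s(i,z)=z-u_i+\big(q-p_i^-(z)\big)\Delta\geq0 .
\end{equation}
For $z<\mu_i$, put $v=\mu_i-z+\Delta/2$. Since $u_i-\zeta_i=\frac2\theta\operatorname{artanh}\eps\le3\eps/\theta$, we have $\zeta_i-z\ge v$. The inequalities $\tanh w\ge w/(1+w)$ for $w\geq0$ and $v+2/\theta\le\phi_i$ give
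\[
p_i^-(z)-p_i^+(z)\ge\tanh(\theta v/2)\ge\frac{v}{v+2/\theta}\ge\frac v{\phi_i}.
\]
As $p_i^+(z)<1/2$, it follows that $s(i,z)>z-\mu_i+v-\Delta/2=0$. At level $I$, blocking promotion only increases the slack.

Let $N$ be the smallest maximizer of $g$. For small $\eps$ we have $G_I<0$, so $N<I$ and $G_{N+1}\le0$. If $H\le3/\theta$, then $N=0$ and the sustainable policy $z\equiv0$ is rental-optimal by \eqref{eq:shaped}. The claimed bound on $y_t$ is then trivial. So assume $H>3/\theta$, in which case $N\ge1$ for small $\eps$.

\emph{Step 2: a restricted problem.} On levels $0,\dots,N$, allow only \emph{holding} ($z=\mu_i$) and, below $N$, \emph{climbing} ($z=u_i$). Both have zero slack. Let $\widehat V_i$ be the value of this problem with period reward $g(i_{t+1})$. Put $\widehat W_i=g(i)+\beta\widehat V_i$ and $\delta_i=\widehat W_i-\widehat W_{i-1}$, with the conventions $\delta_0=\delta_1$ and $\delta_{N+1}=0$. Since $\widehat W_N=g(N)/(1-\beta)>\widehat W_{N-1}$, we have $\delta_N>0$. For $0\le i\le N$, define
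\[
e_i=\delta_i-\delta_{i+1},\qquad B_i=p\delta_{i+1}-q\delta_i=\eps\delta_{i+1}-qe_i,\qquad A_i=(B_i)_+ .
\]
For $i<N$, the quantity $B_i$ is the advantage of climbing over holding, and $B_N<0$. Bellman's equation reads $(1-\beta)\widehat W_i=g(i)+\beta A_i$, so
\begin{equation}\label{eq:delta}
(1-\beta)\delta_i=G_i+\beta(A_i-A_{i-1}),\qquad1\le i\le N .
\end{equation}

We claim that $0\le e_i\le\kappa\Delta$ for all $i$. At the endpoints, $e_0=0$ and $0<e_N=\delta_N\le G_N/(1-\beta)\le\kappa\Delta$.

For the lower bound, suppose $e_i<0$ on a maximal interval $j\le i<k$, where $1\le j<k\le N$. Then $\delta_j<\delta_k$. From $\delta_{j-1}\ge\delta_j$ and $\delta_{j+1}>\delta_j$ we get $B_j\ge\eps\delta_j\ge B_{j-1}$. Likewise, $\delta_{k-1}<\delta_k$ and $\delta_{k+1}\le\delta_k$ give $B_k\le\eps\delta_k\le B_{k-1}$. By \eqref{eq:delta},
\[
(1-\beta)\delta_j\ge G_j>G_k\ge(1-\beta)\delta_k,
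\]
a contradiction.

For the upper bound, suppose $e$ attains its maximum at some $0<i<N$. Then
\[
B_{i+1}-2B_i+B_{i-1}=p(e_i-e_{i+1})+q(e_i-e_{i-1})\ge0 .
\]
Since $(\cdot)_+$ is convex and nondecreasing, also $A_{i+1}-2A_i+A_{i-1}\ge0$. Subtracting \eqref{eq:delta} at $i+1$ from \eqref{eq:delta} at $i$ gives $(1-\beta)e_i\le G_i-G_{i+1}=(1-\beta)\kappa\Delta$. This proves the claim.

\emph{Step 3: no other action helps.} Extend $\widehat W_i=\widehat W_N$ for $i>N$, and let $Q(i,z)$ be the expected change in $\widehat W$ minus $\kappa s(i,z)$. For $i\le N$, we have $Q(i,\mu_i)=0$ and $Q(i,u_i)=B_i$. All other features are strictly worse than one of these two:
\begin{itemize}
\item If $z<\mu_i$, then $Q<0$, because $p_i^+<p_i^-$, $0\le\delta_{i+1}\le\delta_i$ and $s>0$.
\item If $\mu_i<z<u_i$, then $Q=-\kappa(z-\mu_i)<0$.
\item If $z>u_i$ and $i\geq1$, then \eqref{eq:above} gives $Q=B_i+(q-p_i^-(z))(e_i-\kappa\Delta)-\kappa(z-u_i)<B_i$. For $i=0$, we have $Q=B_0-\kappa(z-u_0)<B_0$.
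\end{itemize}
For $i>N$, we have $Q\le0$ and $g(i)\le(1-\beta)\widehat W_i$. So $g(i)+\beta(\widehat W_i+Q(i,z))\le\widehat W_i$ for all $i$ and $z$. Summing this inequality with discounting along any rental policy gives $J\le\widehat V_0$. Equality holds exactly for the policies that only hold or climb, hold only where $B_i\le0$, and climb only where $B_i\ge0$. These are therefore the rental optima, and they never go above level $N$.

\emph{Step 4: height and sustainability.} Suppose holding is optimal at a level $n\le N$. If $n<N$, then $A_n=0$ and $\eps\delta_{n+1}\le qe_n\le\kappa\Delta$. So \eqref{eq:delta} gives
\[
G_{n+1}\le(1-\beta)\delta_{n+1}\le(1-\beta)\kappa\Delta/\eps .
\]
The same bound on $G_{n+1}$ holds for $n=N$, since $G_{N+1}\leq0$. Rearranging,
\begin{equation}\label{eq:height}
\mu_n\ge H-\frac3\theta-\frac\Delta\eps-\frac\Delta{1-\beta}=H-\frac1\theta\Big(3+\eps+\frac{\eps^2}{1-\beta}\Big).
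\end{equation}

Let $n$ be the lowest such level, and consider the rental optimum that climbs below $n$ and holds at $n$. The $u_i$ are increasing, so its feature can decrease only from $u_i$ to $u_{i-1}$, or from $u_{n-1}$ to $\mu_n$. In the first case, $u_i-u_{i-1}\le2\Delta$ and $u_i\ge3\eps/\theta$ give $u_{i-1}/u_i\ge1-\eps$. In the second case, $u_{n-1}\le(1+\eps)\mu_n+3\eps/\theta$, and $\mu_n$ is bounded away from zero by \eqref{eq:height}. So $\mu_n/u_{n-1}\ge1-O(\eps)$. For small $\eps$ both ratios exceed $\gamma$, and the policy is sustainable. Gaming-proofness follows from \cref{prop:reduce}.

Finally, take any optimal policy of the agent. It is an honest rental optimum. Each climb succeeds with probability at least $\eps$, and at most $N$ consecutive successes bring her to level $N$, where she no longer climbs. So almost surely she climbs only finitely often. From then on $y_t=\mu_n$ for some level $n$ at which holding is optimal, and \eqref{eq:height} completes the proof.
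\end{proof}

\end{document}
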